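\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calA}{\mathcal{A}}

\title{One-Way Functions Are Necessary and Sufficient to Beat\\ Statistical Protection Mechanisms in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning protects data either \textit{statistically}, as with noise or compression, or \textit{computationally}, as with encryption. Computational protection can give a better trade-off between privacy and utility. The known gains rest on public-key cryptography, and for several basic tasks they have been shown to imply oblivious transfer. Vadhan asked for the minimal assumption under which any such gain exists. We prove that it is the existence of \textit{one-way functions}. From any one-way function we build an efficiently verifiable task that a three-round, computationally $\epsilon$-private protocol solves with $O(\log^3\kappa/\epsilon^2)$ clients, where $\kappa$ is the security parameter. Every statistically private protocol needs $\Omega(\sqrt\kappa)$ clients, whatever its running time and number of rounds. In the two-party version of the task, statistically private protocols succeed with probability $O(1/\kappa)$ even when $\epsilon=\kappa$. We then bound how large such gains can be. Unless key agreement exists infinitely often, every learning task with an efficient, constant-round, computationally private protocol can be solved by randomized response with polynomially many clients. For protocols that resist collusion, the same holds with oblivious transfer in place of key agreement.
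\end{abstract}

\section{Introduction}

Data protection rules often prevent organizations from pooling their records. Federated learning (FL)~\cite{mcmahan} lets them train a joint model by exchanging messages with a server instead. These messages can themselves reveal the records~\cite{dlg}, so each client applies a protection mechanism. Some mechanisms, such as randomization and compression, limit the information that the messages contain. Others, such as homomorphic encryption~\cite{paillier} and secure aggregation with negotiated keys~\cite{bonawitz}, leave the information in the messages but make it infeasible to extract.

Zhang et al.~\cite{source} pose the choice of a mechanism as an optimization problem: lose as little utility and efficiency as possible while meeting a privacy budget against a class of attackers. They tune one parameter in each of four mechanisms. A more basic question is how the optimum over \textit{all} mechanisms depends on the class of attackers. If the attackers are computationally bounded, what cryptography is needed to take advantage of that?

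Vadhan~\cite[Section 10]{vadhan} asked for the minimal complexity assumption under which some task has a computationally private protocol but no statistically private one. Oblivious transfer (OT) suffices~\cite{bno,mcgregor}. A sequence of works has shown that OT is also necessary for XOR and for sufficiently accurate inner products~\cite{gkmps,hmss,hmsty}, and the most recent of them names a characterization for general tasks as the main remaining challenge. These results suggest that public-key cryptography is always needed. We show that it is not. Our contributions are as follows (see also Table~\ref{tab:outline}).

\begin{itemize}
\item We answer Vadhan's question. Computational protection beats statistical protection on some efficiently verifiable task if and only if one-way functions exist (Theorem~\ref{thm:main}). Two clients and three rounds suffice.
\item We show that the gain can be exponential in the number of clients. A mechanism built from commitments and randomized response needs $O(\log^3\kappa/\epsilon^2)$ clients (Theorem~\ref{thm:upper}), while every statistically private protocol needs $\Omega(\sqrt\kappa)$ (Theorem~\ref{thm:dp}). The lower bound follows from a bound on utility in terms of mutual information (Theorem~\ref{thm:info}), which also covers Bayesian privacy and compression.
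\item We show where public-key cryptography does become necessary. A constant-round private protocol for any learning task that randomized response cannot solve with polynomially many clients yields infinitely-often key agreement. If the protocol resists collusion, it yields infinitely-often OT (Theorem~\ref{thm:sq}). The number of clients and the record length may be arbitrary polynomials.
\end{itemize}

\begin{table}[h]
\centering\small
\caption{What computational protection gains over statistical protection.}\label{tab:outline}
\begin{tabular}{lll}
\toprule
Assumption & Consequence & Reference\\
\midrule
No one-way functions & no separation & Theorem~\ref{thm:main}\\
One-way functions & $O(\log^3\kappa)$ clients in place of $\Omega(\sqrt\kappa)$ & Theorems~\ref{thm:upper}, \ref{thm:dp}\\
No key agreement, $O(1)$ rounds & $\poly(\kappa)$ clients can replace cryptography & Theorem~\ref{thm:sq}\\
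Key agreement or OT & parities become privately learnable & \cite{klnrs,bmr}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Privacy Measurements}

Differential privacy is due to Dwork et al.~\cite{dmns}, and its computational forms to Beimel et al.~\cite{bno} and Mironov et al.~\cite{mprv}. Zhang et al.~\cite{source} measure leakage by the change in the attacker's belief about a client's data. McGregor et al.~\cite{mcgregor} bound the information revealed by a differentially private two-party protocol. We follow their strategy of deriving privacy lower bounds from information lower bounds.

\subsection{Assumptions Behind Protection Mechanisms}

For XOR, sufficiently accurate private protocols imply infinitely-often key agreement~\cite{hnoss} and in fact OT~\cite{gkmps,hmss}. For inner products of length $n$, error $o(\sqrt n)$ implies key agreement~\cite{hmst}, and error below a small multiple of $n^{1/6}$ implies OT~\cite{hmsty}. A random oracle does not help to compute inner products privately~\cite{hoz}. Quantum communication does help, in a suitable honest-party model~\cite{quantum}; our protocols are classical.

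With a trusted curator, Bun et al.~\cite{bcv} give a task on which statistical privacy is possible but computationally infeasible. Ghazi et al.~\cite{ghazi} give one on which it is impossible, using strong forms of obfuscation and hashing. As in those works, our task refers to a cryptographic primitive, which is why the barrier of~\cite{hoz} does not apply. We know of no earlier separation from unbounded statistical protocols that is based on one-way functions alone.

\subsection{Trade-offs and Their Proof Techniques}

Learning from locally randomized reports is polynomially equivalent to statistical query learning~\cite{klnrs}. Our simulation in Section~\ref{sec:sq} combines a new round-by-round hybrid argument with the dense model theorem~\cite{rttv,mprv} and a Bayesian variant of Feldman's approach to statistical query complexity~\cite{feldman}.

Our task borrows the Fiat--Shamir idea~\cite{fs} of deriving a challenge by hashing a commitment. The new ingredient is that the hash function is defined by the clients' private data. The lower bound uses the splitting of messages into weak signals~\cite{bgpw}, a marking argument that resembles the heavy-query method~\cite{ir}, and Gaussian strong data processing, as used for distributed estimation in~\cite{bgmnw}.

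\section{Preliminaries}

There are $K$ clients and a server. Client $k$ holds a list $D_k$ of records, and $D=(D_1,\dots,D_K)$. In each round the server sends messages to the clients and they reply. Clients communicate only through the server, and all parties have independent private coins. At the end the server releases an output $W$.

\subsection{Notations}

Everything is indexed by a security parameter $\kappa$. \textit{Efficient} means computable by randomized circuits of size $\poly(\kappa)$. This applies to protocols, attackers and one-way functions alike. An \textit{unbounded} protocol may use any finite number of rounds and bits and any amount of computation. We write $\KL$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information, both in nats. The server's view $T$ consists of its coins and all messages, and determines $W$. We write $V_k$ for $T$ together with the input and coins of client $k$, and $V_{-k}$ for $T$ together with the inputs and coins of all other clients.

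\subsection{Threat Model}

\noindent\textbf{Attacker's objective.} The attacker wants to distinguish two \textit{neighboring} datasets $D,D'$, which differ in one record.

\smallskip
\noindent\textbf{Attacker's knowledge.} The attacker is a semi-honest server and sees $T$. In the stronger model of privacy \textit{against coalitions}, it sees $V_{-k}$, where client $k$ owns the changed record.

\smallskip
\noindent\textbf{Attacker's capability.} For neighboring datasets and a test $\calA$ applied to the attacker's view, consider the inequality
\begin{equation}\label{eq:dp}
\Pr\nolimits_D[\calA=1]\le e^\epsilon\Pr\nolimits_{D'}[\calA=1]+\delta .
\end{equation}
A protocol is \textit{statistically $(\epsilon,\delta)$-private} if \eqref{eq:dp} holds for all tests. It is \textit{computationally $\epsilon$-private} if, for every polynomial size bound, there is a negligible $\delta(\kappa)$ such that \eqref{eq:dp} holds for all circuits within that bound. With two clients, privacy against coalitions is the usual notion of two-party differential privacy.

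\subsection{Protection Mechanisms}

\textit{Randomized response} $\RR_\lambda(b)$ reports the bit $b$ with probability $(1+\lambda)/2$ and reports $1-b$ otherwise. For $\lambda\le1/4$ it is $(4\lambda,0)$-private.

One-way functions give a pseudorandom generator $G:\{0,1\}^\kappa\to\{0,1\}^{3\kappa}$~\cite{hill}. Fix $\omega\in\{0,1\}^{3\kappa}$ that is not of the form $G(z)\oplus G(z')$. All but a $2^{-\kappa}$ fraction of strings qualify. Naor's \textit{commitment}~\cite{naor} to a bit $b$ is $G(z)\oplus b\omega$ for a uniform seed $z$, and $(b,z)$ is its opening. No string opens to both bits. Commitments to $0$ and to $1$ are computationally indistinguishable.

In \textit{key agreement}, two parties agree on a uniform bit that is computationally hidden from an observer of their messages. In semi-honest \textit{OT}, a receiver learns the one of a sender's two bits that it chooses; the other bit is computationally hidden from the receiver, and the choice from the sender. Such a protocol exists \textit{infinitely often} if it is efficient, and is correct and secure up to negligible error along an infinite set of $\kappa$.

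\section{A Framework for Comparing Protection Mechanisms}

\subsection{Formulation and Main Result}

A \textit{task} is an efficient predicate $U(D,W)\in\{0,1\}$ on datasets and outputs of polynomial length. The \textit{utility} of a protocol is $\min_D\Pr[U(D,W)=1]$. It is essential that $U$ be efficient. Otherwise ``output a commitment to $D$'' would separate the two notions of privacy for a trivial reason.

\begin{thm}\label{thm:main}
The following are equivalent. The bounds in (b) and (c) are for all large $\kappa$.
\begin{enumerate}
\item[(a)] One-way functions exist.
\item[(b)] For some task and some polynomial $p$, an efficient computationally $1$-private protocol has utility at least $0.99$, and no statistically $(1,1/p(\kappa))$-private protocol does.
\item[(c)] For some two-client task and some polynomial $p$, an efficient three-round protocol is computationally $\kappa^{-1/5}$-private against coalitions and has utility at least $0.99$, while every unbounded, statistically $(\kappa,1/p(\kappa))$-private protocol has utility $O(1/\kappa)$.
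\end{enumerate}
\end{thm}

The substance is that (a) implies (c). That (b) implies (a) is a standard application of~\cite{il}. The proof is assembled in Appendix~\ref{app:main}.

\subsection{The Sealed Audit Task}\label{sec:task}

The server must publish a sealed table of statistics and open one block of it. The opened block must be accurate. Which block to open is decided by a hash of the seal, and the hash function depends on the data of both clients.

\paragraph{Parameters.} Let $M$ be the least power of two with $M\ge\max\{\kappa,16\}$. Put
\[
N=M-1,\qquad \ell=15\log_2M,\qquad \calQ=\{0,1\}^\ell,\qquad d=|\calQ|=M^{15}.
\]

\paragraph{Seals.} A seal $c$ consists of strings $c_{q,j,i}\in\{0,1\}^{3\kappa}$ for $q\in\calQ$, $j\in[\ell]$, $i\in[N]$, and a decoding table $g:\{0,\dots,N\}\to\{0,\dots,N\}$. Fix an efficient map $(c,j)\mapsto\phi(c,j)\in\{\pm1\}^m$ with $m=\poly(\kappa)$ such that
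\begin{equation}\label{eq:code}
|\langle\phi(c,j),\phi(c',j')\rangle|\le m/d\qquad\text{whenever }(c,j)\ne(c',j').
\end{equation}
Such a map exists because $L$-bit strings can be encoded efficiently as sign vectors of length $O((L/\beta)^2)$ whose pairwise correlations are at most $\beta$ in absolute value~\cite{aghp}.

\paragraph{Data.} A record is a triple $(k,s,v)$. It has a tag $k\in\{1,2\}$, attributes $s\in\{0,1\}^{\calQ\times[\ell]}$, and a vector $v\in\mathbb Z^m$ with entries at most $m!$ in absolute value. It takes $B=\poly(\kappa)$ bits. A dataset is $D=(D_1,D_2)$, where $D_k$ lists $N$ records with tag $k$. Define the counts
\[
f_{q,j}=\#\{\text{records of }D_1:\ s_{q,j}=1\},\qquad
h^k_{c,j}=\#\{\text{records of }D_k:\ \langle v,\phi(c,j)\rangle>0\}.
\]

\paragraph{Challenge.} For a shift $r\in\{0,\dots,N\}$, let $[h]_r=\one\{(h+r)\bmod M\ge M/2\}$. Put
\begin{equation}\label{eq:challenge}
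a^k_{c,r}=\big([h^k_{c,j}]_r\big)_{j\in[\ell]}\in\calQ,\qquad q(c,r)=a^1_{c,r}\oplus a^2_{c,r}.
\end{equation}

\paragraph{Utility.} The output $W$ consists of a seal $c$, a shift $r$ and $\ell N$ openings. Let $q=q(c,r)$. Then $U(D,W)=1$ if and only if the openings open the strings $c_{q,j,i}$ to bits $y_{j,i}$ such that
\begin{equation}\label{eq:accurate}
\Big|g\Big(\sum_{i=1}^N y_{j,i}\Big)-f_{q,j}\Big|\le M/8\qquad\text{for all }j\in[\ell].
\end{equation}
This predicate is efficient.

We study two ways of holding the data. In the \textit{cross-silo} version, two clients hold $D_1$ and $D_2$. In the \textit{cross-device} version, $D$ is a population and each of $K$ clients holds one independent uniform record from it. Privacy then refers to changing one client's record.

\section{A Protection Mechanism from One-Way Functions}

Given $\epsilon\in[\kappa^{-1/5},1]$, let $\lambda$ be a power of two in $[\epsilon/8,\epsilon/4]$, and let $n=(2000\ell/\lambda)^2$. For large $\kappa$ we have $3\ell n\le N$. Let $g(y)$ be the element of $\{0,\dots,N\}$ nearest to
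\[
\tilde g(y)=\frac{2N}{\lambda}\Big(\frac yn-\frac{1-\lambda}2\Big).
\]

\begin{algorithm}[h]
\caption{Commit, Hash and Open}\label{alg:main}
\textbf{Input:} $K=3\ell n$ clients, in groups of size $n$ indexed by $\{0,1,2\}\times[\ell]$. A client's record is written $(k,s,v)$.
\begin{enumerate}
\item For every $q\in\calQ$, client $i$ of group $(0,j)$ independently draws $\RR_\lambda(\one\{k=1,\ s_{q,j}=1\})$ and sends a commitment $c_{q,j,i}$ to it. The server fills the positions $i>n$ with commitments to $0$ and appends $g$. This gives the seal $c$.
\item The server broadcasts $c$. For $k'\in\{1,2\}$, each client of group $(k',j)$ sends
$\RR_\lambda(\one\{k=k',\ \langle v,\phi(c,j)\rangle>0\})$.
The server applies $g$ to each group's sum to obtain an estimate $\hat h^{k'}_{j}$.
\item The server draws a uniform shift $r$ and broadcasts the challenge $\hat q$ obtained by using these estimates in \eqref{eq:challenge}. The commitments $c_{\hat q,j,i}$ are opened.
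\end{enumerate}
\textbf{Output:} $c$, $r$ and the openings.
\end{algorithm}

In the cross-silo version, the server picks $K$ distinct random positions of $D$, and the owner of each position acts as the corresponding client.

\begin{thm}[Computational Protection]\label{thm:upper}
Assume that one-way functions exist. In both versions of the task, Algorithm~\ref{alg:main} is efficient, uses three rounds and $K=O(\log^3\kappa/\epsilon^2)$ records, and is computationally $\epsilon$-private against coalitions. Its utility is at least $0.99$ for all large $\kappa$.
\end{thm}

The proof is in Appendix~\ref{app:upper}.

\smallskip
\noindent\textbf{Remark:} If $G$ is uniform, the only non-uniform ingredient is $\omega$. It can instead be a public input of the task. Theorem~\ref{thm:upper} holds for every $\omega$, and the lower bounds below hold for all but a $2^{-\kappa}$ fraction of them.

\section{Limits of Statistical Protection Mechanisms}

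A statistically private protocol cannot imitate Algorithm~\ref{alg:main}, because an unbounded attacker reads the entire seal. Only a few sealed blocks can therefore be accurate. The protocol must then find a seal whose challenge falls on one of these few blocks. Such seals are plentiful, but the challenge is the XOR of two separately held hash values, and we show that searching for one reveals a large amount of information.

\begin{thm}[Utility Requires Leakage]\label{thm:info}
There is a prior on $D$, with $D_1$ and $D_2$ independent, under which every unbounded cross-silo protocol satisfies
\[
\Pr[U(D,W)=1]\le\frac{147\,\big(I(D;T)+1\big)}{M^4}.
\]
\end{thm}

\begin{thm}[Statistical Differential Privacy]\label{thm:dp}
Let $\epsilon\ge0$ and $\delta\le1/B$. An unbounded, statistically $(\epsilon,\delta)$-private protocol has utility at most $294(\epsilon+3)/\kappa^2$ in the cross-silo version. In the cross-device version with $K$ clients, it has utility at most $294(\epsilon+3)/\kappa^2+K^2/\kappa$.
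\end{thm}

The proofs are in Appendices~\ref{app:info} and~\ref{app:dp}. They use no hardness assumption. For every $\epsilon\le\kappa$, constant utility requires $K=\Omega(\sqrt\kappa)$ clients.

\smallskip
\noindent\textbf{Remark:} Theorem~\ref{thm:info} applies to other statistical guarantees as well. Suppose that the posterior-to-prior ratio of each $D_k$ given $T$ is at most $e^\xi$, as in the maximum Bayesian leakage of~\cite{source}. The posterior is a product distribution, so $I(D;T)\le2\xi$. Constant utility thus forces $\xi=\Omega(\kappa^4)$. It likewise forces the clients to send $\Omega(\kappa^4)$ bits in total.

\section{When Public-Key Protection Is Necessary}\label{sec:sq}

The lower bound of Theorem~\ref{thm:dp} is polynomial in the size of the task. We now show that, for constant-round protocols, a superpolynomial separation requires public-key cryptography.

A \textit{learning task} consists of a set $\Theta$ of instances of polynomial length, an efficient sampler that on input $\theta$ draws a record from a distribution $P_\theta$, and an efficient predicate $U(\theta,W)$. Each client holds one independent record from $P_\theta$. The utility of a protocol is $\min_{\theta\in\Theta}\Pr[U(\theta,W)=1]$.

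\begin{thm}\label{thm:sq}
Let $\Pi$ be an efficient constant-round protocol with utility $p=p(\kappa)$ on a learning task. Let $\Pi$ be computationally $\epsilon$-private, with $\epsilon=O(\log\kappa)$. Suppose that either
\begin{enumerate}
\item[(i)] constant-round key agreement does not exist infinitely often, or
\item[(ii)] $\Pi$ is private against coalitions, and constant-round OT does not exist infinitely often.
\end{enumerate}
Then for every constant $\eta>0$ and all large $\kappa$, utility $p-\eta$ is achieved by an unbounded server that adaptively asks $\poly(\kappa)$ clients for one $\RR_{1/4}$ bit each. This protocol is statistically $(1,0)$-private.
\end{thm}

\begin{cor}[Learning Parities]\label{cor:parity}
Suppose that an efficient, constant-round, computationally $1$-private protocol recovers every $\theta\in\mathbb F_2^\kappa$ with constant probability from records $(x,\langle x,\theta\rangle)$ with $x$ uniform. Then key agreement exists infinitely often. If the protocol is private against coalitions, then so does OT.
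\end{cor}

The proofs are in Appendix~\ref{app:sq}.

\smallskip
\noindent\textbf{Remark:} The primitives in Theorem~\ref{thm:sq} are the right ones. A trusted curator can learn parities privately and efficiently~\cite{klnrs}. With constant-round key agreement, the clients can encrypt their records to one client, who acts as the curator. With constant-round OT, they can evaluate the curator's algorithm securely against any semi-honest coalition in constantly many rounds~\cite{bmr}.

\section{Discussion}

The gain in Algorithm~\ref{alg:main} has a different source from the gain of homomorphic encryption or secure aggregation. Those mechanisms let clients compute on each other's secrets. Here a client only fixes many noisy answers in advance and pays for the one that is opened. No two clients ever share a secret.

The results have limits. The sealed audit task is designed for the separation and its polynomial sizes are impractical. We do not claim that commitments improve the risk of ordinary regression or classification. The theorems concern distributed protocols and give no separation for a trusted curator. In Theorem~\ref{thm:sq}, the simulating server is unbounded and uses polynomially many rounds, and the primitives obtained are non-uniform and secure only infinitely often. We do not know whether that theorem extends to protocols $\Pi$ with polynomially many rounds.

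\section{Conclusion}

One-way functions are the minimal assumption under which computational protection achieves a privacy--utility trade-off that no statistical protocol achieves. They can reduce the number of clients from polynomial to polylogarithmic. In constantly many rounds, learning what randomized response cannot learn from polynomially many clients requires key agreement, and requires OT when clients may collude.

\begin{thebibliography}{99}\small
\bibitem{quantum} D. Alabi and E. T. Khabiboulline. Quantum advantage for two-party differential privacy. arXiv:2610.02113, 2026.
\bibitem{aghp} N. Alon, O. Goldreich, J. H\aa stad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. \textit{Random Structures \& Algorithms}, 1992.
\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux. \textit{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
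\bibitem{bmr} D. Beaver, S. Micali, and P. Rogaway. The round complexity of secure protocols. \textit{STOC}, 1990.
\bibitem{bno} A. Beimel, K. Nissim, and E. Omri. Distributed private data analysis: Simultaneously solving how and what. \textit{CRYPTO}, 2008.
\bibitem{bonawitz} K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. \textit{CCS}, 2017.
\bibitem{bgmnw} M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \textit{STOC}, 2016.
\bibitem{bgpw} M. Braverman, A. Garg, D. Pankratov, and O. Weinstein. From information to exact communication. \textit{STOC}, 2013.
\bibitem{bcv} M. Bun, Y.-H. Chen, and S. Vadhan. Separating computational and statistical differential privacy in the client-server model. \textit{TCC}, 2016.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. \textit{TCC}, 2006.
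\bibitem{feldman} V. Feldman. A general characterization of the statistical query complexity. \textit{COLT}, 2017.
\bibitem{fs} A. Fiat and A. Shamir. How to prove yourself. \textit{CRYPTO}, 1986.
\bibitem{ghazi} B. Ghazi, R. Ilango, P. Kamath, R. Kumar, and P. Manurangsi. Towards separating computational and statistical differential privacy. \textit{FOCS}, 2023.
\bibitem{gkmps} V. Goyal, D. Khurana, I. Mironov, O. Pandey, and A. Sahai. Do distributed differentially-private protocols require oblivious transfer? \textit{ICALP}, 2016.
\bibitem{hmss} I. Haitner, N. Mazor, R. Shaltiel, and J. Silbak. Channels of small log-ratio leakage and characterization of two-party differentially private computation. \textit{TCC}, 2019.
\bibitem{hmst} I. Haitner, N. Mazor, J. Silbak, and E. Tsfadia. On the complexity of two-party differential privacy. \textit{STOC}, 2022.
\bibitem{hmsty} I. Haitner, N. Mazor, J. Silbak, E. Tsfadia, and C. Yan. Mildly accurate computationally differentially private inner product protocols imply oblivious transfer. arXiv:2502.15629, 2025.
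\bibitem{hnoss} I. Haitner, K. Nissim, E. Omri, R. Shaltiel, and J. Silbak. Computational two-party correlation: A dichotomy for key-agreement protocols. \textit{FOCS}, 2018.
\bibitem{hoz} I. Haitner, E. Omri, and H. Zarosim. Limits on the usefulness of random oracles. \textit{Journal of Cryptology}, 2016.
\bibitem{hill} J. H\aa stad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. \textit{SIAM Journal on Computing}, 1999.
\bibitem{il} R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. \textit{FOCS}, 1989.
\bibitem{ir} R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. \textit{STOC}, 1989.
\bibitem{klnrs} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? \textit{SIAM Journal on Computing}, 2011.
\bibitem{mcgregor} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. \textit{FOCS}, 2010.
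\bibitem{mcmahan} H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. \textit{AISTATS}, 2017.
\bibitem{mprv} I. Mironov, O. Pandey, O. Reingold, and S. Vadhan. Computational differential privacy. \textit{CRYPTO}, 2009.
\bibitem{naor} M. Naor. Bit commitment using pseudorandomness. \textit{Journal of Cryptology}, 1991.
\bibitem{paillier} P. Paillier. Public-key cryptosystems based on composite degree residuosity classes. \textit{EUROCRYPT}, 1999.
\bibitem{rttv} O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. \textit{FOCS}, 2008.
\bibitem{vadhan} S. Vadhan. The complexity of differential privacy. In \textit{Tutorials on the Foundations of Cryptography}. Springer, 2017.
\bibitem{source} X. Zhang, Y. Kang, L. Fan, K. Chen, and Q. Yang. A meta-learning framework for tuning parameters of protection mechanisms in trustworthy federated learning. arXiv:2305.18400, 2023.
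\bibitem{dlg} L. Zhu, Z. Liu, and S. Han. Deep leakage from gradients. \textit{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Analysis for Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Utility.} Consider first the cross-device version. Suppose a predicate holds on $h\in\{0,\dots,N\}$ of the $2N$ records, and let $y$ be the sum of $n$ randomized responses to it from fresh clients. Then $\E[y/n]=(1-\lambda)/2+\lambda h/(2N)$. So $\tilde g(y)$ has mean $h$ and standard deviation at most $N/(\lambda\sqrt n)$. Since $h$ is itself a candidate for the rounding, $|g(y)-h|\le2|\tilde g(y)-h|$.

In particular, $|g(y)-h|\le M/8$ whenever $y/n$ is within $\lambda/32$ of its mean. By Hoeffding's inequality, all $d$ sealed blocks satisfy \eqref{eq:accurate} except with probability $2d\ell\, e^{-n\lambda^2/512}=o(1)$.

The records used in step 2 are independent of $c$, and $r$ is independent of all counts and their estimates. Changing $h$ by one changes $[h]_r$ for exactly two values of $r$. Hence each of the $2\ell$ estimated hash bits is wrong with probability at most $2\,\E|\hat h-h|/M\le4/(\lambda\sqrt n)$. Therefore
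\[
\Pr[\hat q\ne q(c,r)]\le8\ell/(\lambda\sqrt n)=0.004.
\]
The utility is at least $0.996-o(1)$. In the cross-silo version, sampling distinct positions changes any probability by at most $K^2/N=o(1)$.

\paragraph{Privacy.} Fix all records but one, and give the attacker all coins except those used to process that record. In the cross-silo version, also fix the sampled positions. An unused record does not affect the view. A record used in step 2 affects it through a single $\RR_\lambda$ bit, whose query does not depend on the record. This is $(\epsilon,0)$-private.

Now let the record $x$ be used in step 1. For an efficient test $\calA$, put $\alpha_q(x)=\Pr[\hat q=q\text{ and }\calA=1]$. An efficient algorithm can simulate this event from the client's $d$ commitments and the opening of the $q$-th one alone: it runs the rest of the protocol and rejects if $\hat q\ne q$. Replace the other $d-1$ commitments, one at a time, by commitments to $0$, and call the resulting probability $\alpha_q'(x)$. By hiding, $|\alpha_q(x)-\alpha'_q(x)|\le d\nu$ for a negligible $\nu$ that does not depend on $q$ or the data.

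The modified experiment depends on $x$ only through one $\RR_\lambda$ bit, so $\alpha'_q(x)\le e^\epsilon\alpha'_q(x')$ for all $x,x'$. Summing over $q$ gives \eqref{eq:dp} with $\delta=(1+e^\epsilon)d^2\nu$. This is negligible because $d=\poly(\kappa)$. \qed

\section{Analysis for Theorem~\ref{thm:info}}\label{app:info}

\subsection{The Information Cost of a Joint Search}

Write $u$ for the uniform distribution on the finite set in question, and put $\mathrm R_2(P)=\ln\sum_zP(z)^2/u(z)$. Jensen's inequality gives $\KL(P\|u)\le \mathrm R_2(P)$. The Donsker--Varadhan inequality gives $\E_\mu\ln(P/u)\le\KL(\mu\|P)+\mathrm R_2(P)$, and hence
\begin{equation}\label{eq:triangle}
\KL(\mu\|u)\le2\KL(\mu\|P)+\mathrm R_2(P).
\end{equation}
Let $1/\gamma$ be a positive integer. Call a family of $\calQ$-valued random variables \textit{$\gamma$-independent} if the joint law $P$ of any at most $1/\gamma$ of them has $\mathrm R_2(P)<\sqrt\gamma/2$.

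\begin{lem}\label{lem:search}
Two parties hold independent finite random inputs $X$ and $Y$. Let $(a_c(X))_c$ and $(b_c(Y))_c$ be $\gamma$-independent families with a common finite index set. Fix sets $S_c\subseteq\calQ$ with $|S_c|\le\gamma|\calQ|$, and let $H_c$ be the event $a_c\oplus b_c\in S_c$. If a private-coin protocol has transcript $T$ and outputs an index $c(T)$, then
\[
\Pr[H_{c(T)}]\le146\,\big(I(X,Y;T)+1\big)\sqrt\gamma.
\]
\end{lem}

\begin{proof}
Write $I=I(X,Y;T)$. Assume that messages are sent one bit at a time, and omit bits that are determined by the earlier transcript.

\textit{Step 1: balancing the messages.} We arrange that each bit takes each value with probability at least $1/4$, given the earlier transcript. Suppose a party is about to send a bit $z$ whose rarer value, say $1$, has conditional probability $\pi\in(0,1/4)$. The party draws $z$ privately and sends $z'$, where $z'=1$ if $z=1$, and $z'=1$ with probability $(1/2-\pi)/(1-\pi)$ if $z=0$. Then $z'$ is unbiased. If $z'=0$, it is known that $z=0$. If $z'=1$, the probability that $z=1$ has doubled. The party repeats this until that probability is at least $1/4$, and then sends $z$.

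The new transcript determines the old one, and is generated from it using randomness independent of the inputs. So neither $I$ nor the output changes.

\textit{Step 2: unexplored indices are unlikely to succeed.} Given any prefix $\tau$ of the transcript, $X$ and $Y$ are independent, by the rectangle property of protocols. Let $\mu_c^\tau$ and $\nu_c^\tau$ be the conditional laws of $a_c$ and $b_c$, and put
\[
J_c(\tau)=\KL(\mu_c^\tau\|u)+\KL(\nu_c^\tau\|u).
\]
By convexity, $J_c$ is a submartingale along the protocol. At the root, $J_c<\sqrt\gamma$. We claim that
\begin{equation}\label{eq:unexplored}
J_c(\tau)<\sqrt\gamma\quad\Longrightarrow\quad\Pr[H_c\mid\tau]\le16\gamma.
\end{equation}
Call a point \textit{heavy} for a law $\mu$ if the density $w=\mu/u$ exceeds $e^2$ there. The function $w\ln w-w+1$ is nonnegative, and is at least $w$ when $w>e^2$. So the heavy points have $\mu$-mass at most $\KL(\mu\|u)$. By conditional independence, $a_c$ and $b_c$ are both heavy with probability at most $\gamma$. For each value of $b_c$, the probability that $a_c$ is not heavy and lies in $b_c\oplus S_c$ is at most $e^2\gamma$. The same holds with the roles exchanged. Since $1+2e^2<16$, this proves \eqref{eq:unexplored}.

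\textit{Step 3: few indices are explored.} Follow the execution. At each prefix $\tau$, mark in a fixed order the unmarked indices with $J_c(\tau)\ge\sqrt\gamma$, and stop marking once $1/\gamma$ indices have been marked in total. Let $\calC$ be the final marked set, which is a function of $T$. The time at which $c$ is marked is a stopping time, so optional stopping gives
\[
\sqrt\gamma\;\E|\calC|\le\E\sum_{c\in\calC}J_c(T).
\]
Fix $T$. Relative entropy to a product law is at least the sum of the marginal relative entropies. Apply this to $(a_c)_{c\in\calC}$, and then use \eqref{eq:triangle} and data processing:
\[
\sum_{c\in\calC}\KL(\mu_c^T\|u)\le2\KL(P_{X|T}\|P_X)+\sqrt\gamma/2.
\]
The same holds for $Y$. Both the prior and the posterior are products, so $I=I(X;T)+I(Y;T)$. Therefore
\begin{equation}\label{eq:marked}
\E|\calC|\le(2I+1)/\sqrt\gamma.
\end{equation}

\textit{Step 4: conclusion.} If $c$ is marked at $\tau$, then $\tau$ is not the root, and $J_c<\sqrt\gamma$ at its parent. By \eqref{eq:unexplored} and Step 1, $\Pr[H_c\mid\tau]\le64\gamma$. Summing over $c$ and over the prefixes at which it is marked gives
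\[
\Pr[H_c\text{ holds for some }c\in\calC]\le64\gamma\,\E|\calC|.
\]
By Markov's inequality, $\Pr[|\calC|=1/\gamma]\le\gamma\,\E|\calC|$. Finally, if $|\calC|<1/\gamma$ and $c(T)\notin\calC$, then $J_{c(T)}(T)<\sqrt\gamma$, and \eqref{eq:unexplored} applies at $T$. Together with \eqref{eq:marked}, this yields
\[
\Pr[H_{c(T)}]\le65\gamma\,\E|\calC|+16\gamma\le146(I+1)\sqrt\gamma.\qedhere
\]
\end{proof}

\subsection{The Hard Prior}

The two lists are generated independently, in the same way. Draw independent standard Gaussian vectors $\theta,z_1,\dots,z_N$ in $\mathbb R^{d\ell}\times\mathbb R^m$, and write $\theta+z_i=(\zeta_i',\zeta_i'')$. The attributes of record $i$ indicate which coordinates of $\zeta_i'$ are positive. Its vector $v$ is the first admissible integer vector such that $\langle v,\phi\rangle$ and $\langle\zeta_i'',\phi\rangle$ have the same sign for all $\phi\in\{\pm1\}^m$.

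Such a vector exists almost surely. Indeed, the polyhedron
\[
\{y:\ \mathrm{sign}\langle\zeta_i'',\phi\rangle\cdot\langle y,\phi\rangle\ge1\text{ for all }\phi\in\{\pm1\}^m\}
\]
is nonempty and contains no line, so it has a vertex. By Cramer's rule, a positive multiple of that vertex has integer entries of absolute value at most $m!$.

\begin{lem}\label{lem:prior}
The counts $f_{q,j}$ are independent and uniform on $\{0,\dots,N\}$. The attributes are independent of the vectors. For each $k$ and $r$, the family $(a^k_{c,r})_c$ is $\gamma$-independent with $\gamma=M^{-10}$.
\end{lem}

\begin{proof}
For independent standard Gaussian scalars, the number of $i$ with $\theta+z_i>0$ is determined by the rank of $-\theta$ among $M$ i.i.d.\ variables, so it is uniform. The first two claims follow because different coordinates are independent.

Fix at most $M^{10}$ seals. By \eqref{eq:code}, the corresponding unit vectors $\phi(c,j)/\sqrt m$ have Gram matrix $\mathrm{Id}+F$ with $\|F\|_{\mathrm F}\le M^{10}\ell/d=\ell M^{-5}$. The hash values are a function of the projections of $\theta,z_1,\dots,z_N$ on these vectors. The projections are $M$ independent samples from $\mathcal N(0,\mathrm{Id}+F)$. If $F$ were zero, the counts would be independent and uniform, and so would the hash bits.

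For the densities $p$ of $\mathcal N(0,1+t)$ and $p_0$ of $\mathcal N(0,1)$, with $|t|<1$, we have $\int p^2/p_0=(1-t^2)^{-1/2}$. Let $t_i$ be the eigenvalues of $F$. By data processing, the joint law $P$ of the hash values satisfies
\[
\mathrm R_2(P)\le-\frac M2\sum_i\ln(1-t_i^2)\le M\|F\|_{\mathrm F}^2\le\ell^2M^{-9}<M^{-5}/2,
\]
where the last inequality uses $M\ge16$.
\end{proof}

\subsection{Completing the Proof}

Let $\mathbf s$ denote all attributes of $D_1$, and write $I=I(D;T)$. For a seal $c$, let $S_c(\mathbf s)$ be the set of blocks $q$ that can be opened so as to satisfy \eqref{eq:accurate}. If $U(D,W)=1$, then $q(c,r)\in S_c(\mathbf s)$ for the output $c,r$.

\textit{Few blocks are accurate.} Fix $c$. By binding, each block that can be opened has uniquely determined decoded values. Each value is within $M/8$ of the uniform count $f_{q,j}$ with probability at most $1/2$. So the events $q\in S_c(\mathbf s)$ are independent and have probability at most $2^{-\ell}=1/d$. With $L=M^5$,
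\[
\Pr[|S_c(\mathbf s)|\ge L]\le\binom dLd^{-L}\le\frac1{L!}\le e^{-L}.
\]
Thus the event $E=\{|S_{c(T)}(\mathbf s)|\ge L\}$ has probability at most $e^{-L}$ under the product of the laws of $\mathbf s$ and $T$. Data processing applied to the indicator of $E$ gives $I\ge L\Pr[E]-\ln2$. Hence $\Pr[E]\le(I+1)M^{-5}$.

\textit{The challenge misses them.} Condition on $\mathbf s$. Let $X$ be the vectors of $D_1$ and let $Y=D_2$. These are independent, and the conditioning does not change their laws. Let the first party also generate and announce the server's coins and messages. Replace $S_c(\mathbf s)$ by the empty set whenever it has at least $L$ elements. The remaining sets have density at most $L/d=M^{-10}$.

For each fixed $r$, Lemmas~\ref{lem:search} and~\ref{lem:prior} bound the probability that $q(c(T),r)$ lies in its set by $146(I_{\mathbf s}+1)M^{-5}$. Here $I_{\mathbf s}$ is the mutual information between $(X,Y)$ and $T$ under the conditioning, and $\E I_{\mathbf s}\le I$ by the chain rule. A union bound over the $M$ shifts gives
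\[
\Pr[U(D,W)=1]\le(I+1)M^{-5}+146(I+1)M^{-4}\le147(I+1)M^{-4}.
\]
This proves Theorem~\ref{thm:info}. \qed

\section{Analysis for Theorem~\ref{thm:dp}}\label{app:dp}

\begin{lem}\label{lem:one}
Let $x$ be a random $B$-bit record, and let $T$ have law $P_x$ given $x$. Suppose that $P_x(S)\le e^\epsilon P_{x'}(S)+\delta$ for all $x,x',S$, where $\delta\le1/B$. Then $I(x;T)\le\epsilon+3$.
\end{lem}

\begin{proof}
Let $\pi$ be the law of $x$ and $Q$ the law of $T$. Averaging over $x'$ gives $P_x(S)\le e^\epsilon Q(S)+\delta$. For $S_x=\{P_x>2e^\epsilon Q\}$, this yields $P_x(S_x)\le P_x(S_x)/2+\delta$, so $P_x(S_x)\le2\delta$. Also $P_x/Q\le1/\pi(x)$ everywhere. Therefore
\[
I(x;T)\le\ln(2e^\epsilon)+2\delta H(x)\le\epsilon+3\ln2.\qedhere
\]
\end{proof}

Consider a statistically $(\epsilon,\delta)$-private cross-silo protocol under the hard prior, and fix $D_2$. Let $\theta$ and $Z=(\theta+z_i)_{i\le N}$ be the Gaussian vectors that generate $D_1=(x_1,\dots,x_N)$. The records are independent given $\theta$, so Lemma~\ref{lem:one} gives
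\begin{equation}\label{eq:conditional}
I(Z;T\mid\theta)=I(D_1;T\mid\theta)\le\sum_{i=1}^NI(x_i;T\mid\theta,x_{-i})\le N(\epsilon+3).
\end{equation}

To remove the conditioning, we use the following consequence of the Gaussian logarithmic Sobolev inequality~\cite[Chapter 5]{bgl}. Let $\Gamma$ be the standard Gaussian law in any dimension. If $Y$ is a random vector, $Y'\sim\Gamma$ is independent of $Y$, and $\rho\in[0,1]$, then
\[
\KL\big(\mathrm{law}(\rho Y+\sqrt{1-\rho^2}\,Y')\,\|\,\Gamma\big)\le\rho^2\,\KL(\mathrm{law}(Y)\,\|\,\Gamma).
\]
Take $Y=\sum_i(\theta+z_i)/\sqrt{NM}$, which has law $\Gamma$, and $\rho^2=N/M$. Gaussian conditioning gives $\theta=\rho Y+\sqrt{1-\rho^2}\,Y'$ with $Y'\sim\Gamma$ independent of $Z$, and hence of $(Z,T)$. Applying the inequality conditionally on $T$ yields $I(\theta;T)\le\rho^2I(Z;T)$. Since $T$ is finite, all these quantities are finite, and
\[
I(Z;T)=I(\theta;T)+I(Z;T\mid\theta)\le\frac NM\,I(Z;T)+N(\epsilon+3)
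\]
by \eqref{eq:conditional}. So $I(D_1;T\mid D_2)\le MN(\epsilon+3)$, and symmetrically for $D_2$. As the two lists are independent,
\[
I(D;T)+1\le I(D_1;T\mid D_2)+I(D_2;T\mid D_1)+1\le2M^2(\epsilon+3).
\]
By Theorem~\ref{thm:info}, the average success probability, and hence the utility, is at most $294(\epsilon+3)/M^2$.

Now take a cross-device protocol with $K\le\sqrt\kappa$ clients; for larger $K$ the claim is trivial. Two silos can run it on $K$ distinct random positions chosen by the server. The resulting protocol is statistically $(\epsilon,\delta)$-private, since each record is used at most once. Its success probability differs from that under independent sampling by at most $\binom K2/(2N)\le K^2/\kappa$. The second bound follows from the first. \qed

\section{Analysis for Theorem~\ref{thm:main}}\label{app:main}

Theorems~\ref{thm:upper} and~\ref{thm:dp} show that (a) implies (c), with any polynomial $p\ge B$. Clearly (c) implies (b).

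Assume (b). The efficient protocol is then not statistically $(1,1/p)$-private. So for all large $\kappa$ there are neighbors $D^0,D^1$ whose laws $P_0,P_1$ of the server's view satisfy $\sum_t(P_1(t)-eP_0(t))_+>1/p$. Let $F$ map a bit $b$ and the parties' coins to the server's view on $D^b$.

Impagliazzo and Luby~\cite{il} show that one-way functions exist if some efficient $F$ has the following property for some inverse polynomial $\zeta$: for every efficient inverter and all large $\kappa$, the laws of $(z,F(z))$ and $(\mathrm{Inv}(F(z)),F(z))$, with $z$ uniform, are at total variation distance at least $\zeta$. We claim that our $F$ has this property with $\zeta=1/(40p)$.

Otherwise some inverter achieves distance less than $\zeta$ for infinitely many $\kappa$. Put $\beta=P_1/(P_0+P_1)$ and $\beta_0=e/(1+e)$. Averaging the bit $b$ over $\lceil\zeta^{-2}\rceil$ runs of the inverter gives an estimate $\hat\beta$ with $\E|\hat\beta-\beta|\le2\zeta$ under $(P_0+P_1)/2$. Let $\calA$ accept when $\hat\beta>\beta_0$. Then
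\begin{align*}
P_1[\calA=1]-eP_0[\calA=1]&=2(1+e)\,\E\big[(\beta-\beta_0)\one\{\hat\beta>\beta_0\}\big]\\
&\ge2(1+e)\big(\E(\beta-\beta_0)_+-2\zeta\big)>\frac1p-4(1+e)\zeta>\frac1{2p}.
\end{align*}
This contradicts computational $1$-privacy. \qed

\section{Analysis for Theorem~\ref{thm:sq}}\label{app:sq}

Given instances $\theta,\theta_1,\dots,\theta_K$ and a set $A\subseteq[K]$, let $\Pi_A$ be the execution in which the clients in $A$ sample from $P_\theta$ and each other client $k$ samples from $P_{\theta_k}$. We count the coins used to sample a record among its owner's coins. Let $Z_k=T$ in case (i) and $Z_k=V_{-k}$ in case (ii). For any view $V$, write $V[A]$ for its law in $\Pi_A$.

\subsection{From One Client to All Clients}

Fix an infinite set $\mathcal J$ of security parameters. We write $\approx$ if, for every polynomial size bound, the distinguishing advantage is negligible along $\mathcal J$, uniformly over the sets and clients involved. This relation is preserved by polynomially many hybrid steps.

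\begin{lem}\label{lem:hybrid}
Assume (i) or (ii), and fix instances for each $\kappa\in\mathcal J$. If $Z_k[\emptyset]\approx Z_k[\{k\}]$ for all $k$, then $T[\emptyset]\approx T[\,[K]\,]$.
\end{lem}

\begin{proof}
A superscript $t$ denotes a view after round $t$. All coins are drawn at the start. We prove by induction on $t$ that
\begin{equation}\label{eq:induction}
V^t_{-k}[A]\approx V^t_{-k}[A\cup\{k\}]\qquad\text{for all }A\text{ and }k\notin A.
\end{equation}
The number of rounds is constant, so the induction has constantly many steps. At the last round, \eqref{eq:induction} gives the lemma by adding the clients one at a time.

For $t=0$ the two laws are equal. Assume \eqref{eq:induction} for $t-1$. The view $V_k^{t-1}$ is part of $V_{-i}^{t-1}$ for each $i\ne k$. Removing the members of $A$ one at a time therefore gives
\begin{equation}\label{eq:oblivious}
V_k^{t-1}[A]\approx V_k^{t-1}[\emptyset],\qquad V_k^{t-1}[A\cup\{k\}]\approx V_k^{t-1}[\{k\}].
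\end{equation}
Suppose \eqref{eq:induction} fails for $t$. Then, along an infinite subset of $\mathcal J$, there are $A$, $k$ and an efficient test that distinguishes the two laws with inverse polynomial advantage.

Consider the following two-party procedure. A sender with a bit $b$ plays client $k$, sampling from $P_\theta$ if $b=1$ and from $P_{\theta_k}$ if $b=0$. A receiver chooses a mode $A'\in\{\emptyset,A\}$ and plays the server and the other clients as in $\Pi_{A'}$. The server's coins and all messages of the first $t-1$ rounds are made public. In round $t$, only the sender's reply is made public, and the receiver computes the other replies privately.

The receiver's view is equivalent to $V_{-k}^t$. The sender's view is equivalent to $V_k^{t-1}$, from which the public transcript can be computed. In mode $A$, the receiver recovers $b$ with negligible error by running the test on polynomially many parallel copies and comparing its acceptance frequency with a fixed threshold.

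In case (i), the receiver always uses mode $A$, and $b$ is a uniform key. The public transcript is a function both of $V_k^{t-1}$ and of $T$. By \eqref{eq:oblivious} and the hypothesis, its laws in $\Pi_A$, $\Pi_\emptyset$, $\Pi_{\{k\}}$ and $\Pi_{A\cup\{k\}}$ are successively indistinguishable. A hybrid argument over the copies shows that $b$ is hidden from an observer. This is constant-round key agreement for infinitely many $\kappa$, a contradiction.

In case (ii), the sender has two bits and runs a batch of copies for each. The receiver uses mode $A$ in the batch of its choice and mode $\emptyset$ in the other. By \eqref{eq:oblivious}, the choice is hidden from the sender. By the hypothesis $V_{-k}[\emptyset]\approx V_{-k}[\{k\}]$, the other bit is hidden from the receiver. This is constant-round OT for infinitely many $\kappa$, again a contradiction.
\end{proof}

\subsection{Priors Without an Informative Query}

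Write $P_\theta\psi=\E_{x\sim P_\theta}\psi(x)$. For a prior $\pi$ on $\Theta$, define
\[
v(\pi)=\max_\psi\operatorname{Var}_{\theta\sim\pi}(P_\theta\psi),\qquad U^*(\pi)=\max_w\E_{\theta\sim\pi}U(\theta,w).
\]
Here $\psi$ ranges over all functions from records to $[0,1]$. By convexity, a Boolean $\psi$ attains the maximum.

\begin{lem}\label{lem:variance}
Under the assumptions of Theorem~\ref{thm:sq}, there is a constant $C$ such that for all large $\kappa$ and all $\pi$, if $v(\pi)\le\kappa^{-C}$ then $U^*(\pi)\ge p-\eta/2$.
\end{lem}

\begin{proof}
Otherwise there are priors $\pi=\pi_\kappa$, along an infinite set $\mathcal J$, with $v(\pi)$ negligible and $U^*(\pi)<p-\eta/2$. Draw $\theta,\theta_1,\dots,\theta_K$ independently from $\pi$. Let $\Lambda$ be the probability that $U(\theta,W)=1$ in $\Pi_{[K]}$ minus the same probability in $\Pi_\emptyset$. The output of $\Pi_\emptyset$ is independent of $\theta$, so $\E\Lambda\ge\eta/2$.

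Let $\Delta_k^{(s)}$ be the largest advantage of a circuit of size $\kappa^s$ between $Z_k[\emptyset]$ and $Z_k[\{k\}]$. We show that $\E\Delta_k^{(s)}$ is negligible along $\mathcal J$ for each constant $s$, uniformly in $k$.

Fix $(\theta_i)_{i\ne k}$ and a reference record $x_0$. Let $Q_x$ be the law of $Z_k$ when client $k$ holds $x$. Averaging \eqref{eq:dp} over the other clients' sampling coins shows that it holds between $Q_x$ and $Q_{x_0}$ for efficient tests. We use the following form of the dense model theorem~\cite{rttv,mprv}. For every inverse polynomial $\zeta$ and all large $\kappa$, each $x$ has a function $L_x$ with values in $[0,e^\epsilon]$ such that
\begin{equation}\label{eq:dense}
\big|\E_{Q_x}\calA-\E_{Q_{x_0}}[L_x\calA]\big|\le\zeta\qquad\text{for all circuits }\calA\text{ of size }\kappa^s.
\end{equation}
Indeed, if there were no such $L_x$, the minimax theorem would give a convex combination $F$ of functions $\pm\calA$ with $\E_{Q_x}F>\E_{Q_{x_0}}[LF]+\zeta$ for every $L$ with values in $[0,e^\epsilon]$. Taking $L=e^\epsilon\one\{F>0\}$ gives $\E_{Q_x}F_+>e^\epsilon\E_{Q_{x_0}}F_+ +\zeta$. By sampling, some average $\hat F$ of $\lceil(4e^\epsilon/\zeta)^2\rceil$ terms of $F$ satisfies this inequality with $\zeta/2$. Since $\hat F_+=\int_0^1\one\{\hat F>y\}\,dy$, so does one of the efficient tests $\one\{\hat F>y\}$. This contradicts privacy.

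The functions $L_x$ do not depend on $\theta$ or $\theta_k$. Put $\psi_z(x)=e^{-\epsilon}L_x(z)\in[0,1]$. By \eqref{eq:dense},
\[
\Delta_k^{(s)}\le2\zeta+e^\epsilon\,\E_{z\sim Q_{x_0}}\big|P_\theta\psi_z-P_{\theta_k}\psi_z\big|,
\qquad\text{so}\qquad
\E\Delta_k^{(s)}\le2\zeta+e^\epsilon\sqrt{2v(\pi)}.
\]
As $\zeta$ was an arbitrary inverse polynomial, $\E\Delta_k^{(s)}$ is negligible along $\mathcal J$.

We can therefore let $s=s(\kappa)$ tend to infinity slowly enough that $\E\sum_k\Delta_k^{(s)}\le\kappa^{-s}$ for large $\kappa\in\mathcal J$. Since $\Lambda\le1$, we have $\Pr[\Lambda\ge\eta/4]\ge\eta/4$. By Markov's inequality, some choice of the instances has both $\Lambda\ge\eta/4$ and $\sum_k\Delta_k^{(s)}\le(8/\eta)\kappa^{-s}$. For this choice, Lemma~\ref{lem:hybrid} gives $T[\emptyset]\approx T[\,[K]\,]$. But the efficient test $U(\theta,W)$ distinguishes these laws with advantage at least $\eta/4$, a contradiction.
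\end{proof}

\subsection{Completing the Proof}

Fix a prior on $\Theta$. The server maintains its posterior $\pi$. While $v(\pi)>\kappa^{-C}$, it asks a fresh client for $\RR_{1/4}(\psi(x))$, where $\psi$ is a Boolean query attaining $v(\pi)$. By Pinsker's inequality, the answer carries at least $2(1/4)^2v(\pi)>\kappa^{-C}/8$ nats of information about $\theta$, given the past. The total information is at most $\ln|\Theta|$, so the expected number of queries is at most $8\kappa^C\ln|\Theta|$.

Stop after $K'=\lceil(16/\eta)\kappa^C\ln|\Theta|\rceil=\poly(\kappa)$ queries. With probability at least $1-\eta/2$, the loop has ended by then. In that case Lemma~\ref{lem:variance} supplies an output whose posterior success probability is at least $p-\eta/2$.

So for every prior, some deterministic server strategy with at most $K'$ queries has average success probability at least $p-\eta$. There are finitely many such strategies and finitely many instances. By the minimax theorem, a mixture of the strategies achieves $p-\eta$ on every instance. This proves Theorem~\ref{thm:sq}. \qed

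\begin{proof}[Proof of Corollary~\ref{cor:parity}]
Write a query as $\psi(x,y)=\psi_0(x)+(-1)^y\psi_1(x)$. Then $P_\theta\psi=\E\psi_0+\widehat{\psi_1}(\theta)$. For the uniform prior, Parseval's identity gives $v(\pi)\le2^{-\kappa}$, while $U^*(\pi)=2^{-\kappa}$. With $\eta$ a positive constant below the success probability, this contradicts the conclusion of Lemma~\ref{lem:variance}. So neither (i) nor (ii) holds.
\end{proof}

\end{document}
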